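# Limit laws and exact rate of normal approximation for the integrated square error in the convolution model with general noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the integrated square error (ISE) of the sinc-kernel deconvolution estimator with a deterministic bandwidth $h\to0$. The unknown density and the noise density are square integrable, and the characteristic function of the noise has no zeros. No smoothness and no rate of decay are assumed. When $n^2h\to\infty$, we give a necessary and sufficient condition for asymptotic normality. When $nh^{3/2}$ is bounded away from 0, we find the exact order of the Kolmogorov distance to the normal law, and the exact constant if this distance tends to 0. If, in addition, the suprema of the noise density over unit intervals are summable, the condition and the order depend only on the noise and the bandwidth. Every limit is then a Gaussian variable plus a weighted sum of centred exponential variables, and one fixed noise produces all these limits. For polynomial noise, the standardized ISE is asymptotically standard normal if and only if $n^2h\to\infty$. For exponential noise of exponent $s$ and $n^2h\to\infty$, it is so if and only if $s<1$.

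MSC: 62G07, 62G20, 60F05

Keywords: deconvolution, integrated square error, central limit theorem, Edgeworth expansion, degenerate U-statistic

## 1 Introduction

We observe
$$Y_i=X_i+e_i,\qquad i=1,\dots,n,$$
where the $X_i$ have an unknown density $f$, the $e_i$ have a known density $\eta$, and all these variables are independent. Write $\Phi^q(u)=\int e^{iux}q(x)dx$ for the Fourier transform of $q$, and $g=f\star\eta$ for the density of $Y_1$. The following assumption is in force throughout.

**(A1)** $f$ and $\eta$ belong to $L_2$, and $\Phi^\eta$ has no real zero.

It implies $\Phi^g\in L_1$, so $g$ is bounded and continuous. For a deterministic bandwidth $h=h_n\to0$, the deconvolution kernel estimator is
$$f_n(x)=\frac1n\sum_{i=1}^nK_h^n(x-Y_i),\qquad \Phi^{K_h^n}(u)=\frac{\Phi^K(hu)}{\Phi^\eta(u)}.\tag{1}$$
We take $\Phi^K(u)=I[|u|\le1]$, except in Section 3.3. Our subject is the distribution of $ISE=\|f_n-f\|_2^2$ around its mean $MISE$.

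Two families of noise are usually considered. The noise is called polynomial if
$$|\Phi^\eta(u)|\sim|u|^{-s},\qquad s>1/2,\tag{2}$$
and exponential if
$$|\Phi^\eta(u)|\sim c_\eta|u|^r\exp(-\gamma|u|^s),\qquad c_\eta,\gamma,s>0,\ r\in\mathbb R,\tag{3}$$
as $|u|\to\infty$. Here $\sim$ means that the ratio tends to 1.

For direct observations, asymptotic normality of the ISE goes back to Bickel and Rosenblatt (1973) and Hall (1984). Our starting point is Theorem 1 of Butucea (2004). It gives asymptotic normality for the estimator (1) when the noise is polynomial, $f$ lies in a Sobolev class and $nh^{2s+1}\to\infty$. Related theorems for polynomial noise are due to Piterbarg and Penskaya (1993) and to Holzmann, Bissantz and Munk (2007).

Theorem 4 of Butucea (2004) states a normal limit for exponential noise with any $s>0$. However, Holzmann and Boysen (2006) showed that for $s>1$ the limit is a normalized chi-square law with two degrees of freedom. For the estimator at a fixed point, van Es and Uh (2004) found a change of behaviour at $s=1$.

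Upper bounds on the error of normal approximation for degenerate U-statistics were given by Butucea, Matias and Pouet (2009), for use in the convolution model, and by Döbler and Peccati (2019). Gao and Gijbels (2008) obtained Edgeworth expansions for kernel tests with direct observations. Liu et al. (2026) found optimal rates for U-statistics with a fixed kernel, whereas the kernel here changes with $n$.

We treat every noise satisfying (A1), including those whose characteristic function oscillates or comes very close to 0. Theorem 1 characterizes asymptotic normality when $n^2h\to\infty$, and gives the exact rate when $nh^{3/2}$ is bounded away from 0. Under a mild condition (A2) on $\eta$, Theorem 2 expresses both answers through the noise and the bandwidth alone, and Theorems 2 and 3 identify the set of all limit laws. To our knowledge, the exact rate, this criterion and this classification are new. Section 3 gives the optimal bandwidth condition for polynomial noise, covers all exponents for exponential noise, and extends the results to other band-limited kernels.

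Several tools are borrowed. Comparison with Gaussian quadratic forms by Lindeberg's method follows Rotar' (1979); see also Huang et al. (2023). The possible limits of such forms are described by Nourdin and Poly (2012). The symmetrization in Lemma 2 is due to Götze (1979). The band-limited majorant in Lemma 3 is a device from the large sieve, as in Donoho and Logan (1992). Lemma 4 is a trace computation of Szegő type, and Theorem 3 is analogous to Doeblin's universal law for sums of independent variables.

## 2 Results

The densities $f$ and $\eta$ are fixed and $h\le1$. Positive constants $c,C$ may depend on $f$ and $\eta$, but not on $n$, $h$ or $t$. We write $x\asymp y$ for $cy\le x\le Cy$. The variables $\xi_0,\xi_1,\dots$ are standard normal, $\mathcal E_1,\mathcal E_2,\dots$ are standard exponential, and all are independent of each other and of the data. The standard normal distribution function is $\mathcal N$.

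Put
$$\Psi_i=K_h^n(\cdot-Y_i),\qquad \mu=E\Psi_1,\qquad U_i=\Psi_i-\mu,\qquad I_n=\|f_n-\mu\|_2^2 .$$
Since $\Phi^\mu(u)=\Phi^K(hu)\Phi^f(u)$, we have $\|\mu\|_2\le\|f\|_2$. The Fourier transforms of $U_i$ and $\mu-f$ live on disjoint sets, so $ISE=I_n+\|\mu-f\|_2^2$, as noted by Butucea (2004). Define
$$w(u)=\frac{|\Phi^K(hu)|^2}{|\Phi^\eta(u)|^2},\qquad m_k=\int_k^{k+1}w(u)du\quad(k\in\mathbb Z),$$
and, with $u_{p+1}=u_1$,
$$a_p=\frac1{(2\pi)^p}\int_{\mathbb R^p}\prod_{i=1}^pw(u_i)\Phi^g(u_i-u_{i+1})\,du_1\cdots du_p .\tag{4}$$
By Plancherel's formula, $\|\Psi_i\|_2^2=a_1$ is not random. Hence $\|U_i\|_2^2=a_1-\|\mu\|_2^2-2\langle U_i,\mu\rangle$, and
$$nEI_n=a_1-\|\mu\|_2^2,\qquad n(I_n-EI_n)=\frac1n\sum_{i\ne j}\langle U_i,U_j\rangle-\frac2n\sum_i\langle U_i,\mu\rangle.\tag{5}$$

Let $T=E[\Psi_1\otimes\Psi_1]$, a positive operator of trace $a_1$. For real $q\in L_1$, let $T[q]$ be the operator on complex $L_2$ with kernel
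$$(2\pi)^{-1}w^{1/2}(u)\,\Phi^q(u-v)\,w^{1/2}(v).$$
With $\omega_x(u)=(2\pi)^{-1/2}w^{1/2}(u)e^{iux}$, we have
$$\langle T[q]\phi,\phi\rangle=\int|\langle\phi,\omega_x\rangle|^2q(x)dx.\tag{6}$$
The normalized Fourier transform, followed by multiplication by a function of modulus one, maps $\Psi_i$ to $\omega_{Y_i}$. Thus $T$ and $T[g]$ have the same eigenvalues, and $a_p=\operatorname{tr}T^p$.

We shall use Weyl's inequalities: the $j$-th largest eigenvalue of a compact positive operator is monotone in the operator and 1-Lipschitz for the operator norm $\|\cdot\|$. The Hilbert–Schmidt norm is written $\|\cdot\|_{HS}$.

Finally, set
$$\sigma=\sqrt{2a_2},\qquad \kappa=\frac{8a_3}{\sigma^3},\qquad Z_n=\frac{n(ISE-MISE)}{\sigma},\qquad D_n=\sup_x|P(Z_n\le x)-\mathcal N(x)|.$$
If $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of $T/\sigma$, then
$$2\sum_j\lambda_j^2=1,\qquad \kappa=8\sum_j\lambda_j^3,\qquad 8\lambda_1^3\le\kappa\le4\lambda_1.\tag{7}$$

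**Lemma 1** *Under (A1), $a_p\ge c\sum_km_k^p$ for $p=2,3$. Moreover,*
$$a_1\ge ch^{-2},\qquad a_2\ge cha_1^2,\qquad \kappa\ge c\sqrt h .$$

*Proof.* Choose an integer $N$ such that $\operatorname{Re}\Phi^g\ge1/2$ on $[-1/N,1/N]$. Cut each $[k,k+1]$ into $N$ equal intervals $J$, and put $m(J)=\int_Jw$. The functions $\phi_J=(w/m(J))^{1/2}I_J$ with $m(J)>0$ are orthonormal, and $\langle T[g]\phi_J,\phi_J\rangle\ge m(J)/(4\pi)$. By Jensen's inequality,
$$a_p\ge\sum_J\langle T[g]\phi_J,\phi_J\rangle^p\ge(4\pi)^{-p}N^{1-p}\sum_km_k^p .$$

The other bounds follow from the Cauchy–Schwarz inequality. First, $(\int|\Phi^K(hu)|du)^2\le2\pi a_1\int|\Phi^\eta|^2$. Second, at most $4/h$ of the $m_k$ are nonzero, and their sum is $2\pi a_1$. Third, $a_2^2\le a_1a_3$, so $a_3/a_2^{3/2}\ge a_2^{1/2}/a_1$. □

**Theorem 1** *Assume (A1) and $h\to0$. Then $\operatorname{Var}Z_n\to1$, and the following hold.*

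*1) Suppose $n^2h\to\infty$. Then $Z_n\to N(0,1)$ in law if and only if $\kappa\to0$. If $\kappa\not\to0$, no other centring and scaling of the ISE has the limit $N(0,1)$.*

*2) Suppose $nh^{3/2}\ge c_0>0$. Then, with $C$ depending also on $c_0$,*
$$\sup_x\Big|P(Z_n\le x)-\mathcal N(x)-\frac\kappa6(1-x^2)\mathcal N'(x)\Big|\le C\kappa^{9/8}.\tag{8}$$
*Moreover $0<\liminf D_n/\kappa\le\limsup D_n/\kappa<\infty$, and*
$$D_n\sim\frac{\kappa}{6\sqrt{2\pi}}\qquad\text{if }\kappa\to0 .$$

Lemma 1 gives $a_1\ge ch^{-2}$ and $a_2\ge ch^{-3}$. Both bandwidth conditions therefore hold automatically whenever the mean or the variance of the ISE stays bounded.

The quantity $\kappa$ involves the unknown $f$. This dependence can be removed under a condition that prescribes no form of decay for $\Phi^\eta$. Put $\|q\|_*=\sum_k\operatorname{ess\,sup}_{[k,k+1]}|q|$.

**(A2)** $\|\eta\|_*<\infty$.

This holds, for instance, for every bounded density that is monotone near $+\infty$ and near $-\infty$.

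Let $\Theta$ be the set of nonincreasing sequences $\theta_j\ge0$ with $\sum\theta_j^2\le1$. For $\theta\in\Theta$, let $\mathcal L_\theta$ be the law of
$$\Big(1-\sum_j\theta_j^2\Big)^{1/2}\xi_0+\sum_j\theta_j(\mathcal E_j-1).$$

**Theorem 2** *Assume (A1), (A2), $h\to0$ and $n^2h\to\infty$.*

*1) We have*
$$\kappa\asymp\rho:=\frac{\sum_km_k^3}{(\sum_km_k^2)^{3/2}} .$$
*Consequently, whatever $f$ is, $Z_n\to N(0,1)$ if and only if*
$$\frac{\max_km_k^2}{\sum_km_k^2}\to0.\tag{9}$$
*If $nh^{3/2}\ge c_0>0$, then $D_n$ has the exact order $\rho$.*

*2) Every subsequence of $(Z_n)$ has a further subsequence converging in law to some $\mathcal L_\theta$, $\theta\in\Theta$.*

Thus normality fails exactly when, along a subsequence, one frequency band of unit length carries a fixed share of the variance. The next theorem shows that the class of limits cannot be reduced, even for one noise and consistent estimators.

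**Theorem 3** *There is a density $\eta$ with $\eta(x)\le C/(1+x^2)$ and $\Phi^\eta>0$ that has the following property. For each $\theta\in\Theta$ there is a sequence $h_n\to0$ such that, for every density $f\in L_2$, $MISE\to0$ and $Z_n\to\mathcal L_\theta$ in law.*

Normal quantiles are therefore not valid in general. The following confidence bound for $I_n$, the random part of the ISE, does not require knowing the limit, or even that there is one.

**Corollary 4** *Assume (A1), $h\to0$ and $nh\to\infty$. Let $\hat\lambda_j$ be the eigenvalues of the matrix $(\langle\Psi_i,\Psi_j\rangle/n)_{i,j\le n}$. For $0<\alpha<1$, let $\hat q_\alpha$ be the $\alpha$-quantile of $\sum_j\hat\lambda_j\xi_j^2$ given the data. Then $P(nI_n\le\hat q_\alpha)\to\alpha$.*

*Proof of Theorem 1.* **Reduction to a Gaussian form.** Let $\psi_i=U_i/\sqrt\sigma$. By Lemma 1,
$$\|\psi_i\|_2^2\le B:=4a_1/\sigma\le Ch^{-1/2}.$$
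The covariance operator of $\psi_1$ is $S=(T-\mu\otimes\mu)/\sigma$. Its ordered eigenvalues $\ell_j$ satisfy
$$0\le\ell_j\le\lambda_j,\qquad \sum_j(\lambda_j-\ell_j)=\|\mu\|_2^2/\sigma\le Ch^{3/2}.\tag{10}$$
By (5),
$$Z_n=V+\sum_i\langle\psi_i,v_0\rangle,\qquad V=\frac1n\sum_{i\ne j}\langle\psi_i,\psi_j\rangle,\qquad v_0=-\frac{2\mu}{n\sqrt\sigma}.\tag{11}$$
The linear term has variance at most $n\ell_1\|v_0\|_2^2\le C/n$, while $\operatorname{Var}V=2(1-1/n)\sum\ell_j^2\to1$. Hence $\operatorname{Var}Z_n\to1$.

Let $Q=\sum_j\lambda_j(\xi_j^2-1)$. By (10), its $L_2$ distance from $\sum_j\ell_j(\xi_j^2-1)$ is at most $Ch^{3/2}$. Applying part 2 of Lemma 2 (Section 4) to $V$, we get
$$|Ee^{itZ_n}-Ee^{itQ}|\le C|t|^3\delta+C|t|(n^{-1/2}+h^{3/2}),\tag{12}$$
where
$$\delta=\Big(\frac{\ell_1B}n\Big)^{1/2}+\frac Bn\le C\Big(\frac{\lambda_1}{n\sqrt h}\Big)^{1/2}+\frac C{n\sqrt h}.\tag{13}$$

**Limit laws.** If $n^2h\to\infty$, then $\delta\to0$, so $Z_n$ and $Q$ have the same limits along subsequences. Uniformly in real $z$,
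$$\log Ee^{iz(\xi_1^2-1)}=-iz-\tfrac12\log(1-2iz)=-z^2+\tfrac43(iz)^3+O(z^4),\tag{14}$$
and this is also $-z^2+O(|z|^3)$.

Every subsequence has a further one along which $\lambda_j\to\lambda_j^*$ for all $j$. By (7), $\lambda_j\le(2j)^{-1/2}$, so $\sum_{j>J}\lambda_j^3\le J^{-1/2}$. The terms with $j>J$ therefore contribute
$$-t^2\Big(\frac12-\sum_{j\le J}\lambda_j^2\Big)+O(|t|^3J^{-1/2})$$
to $\log Ee^{itQ}$. Letting $n\to\infty$ and then $J\to\infty$, we obtain along this subsequence
$$Z_n\to\Big(1-2\sum_j\lambda_j^{*2}\Big)^{1/2}\xi_0+\sum_j\lambda_j^*(\xi_j^2-1)\quad\text{in law}.\tag{15}$$
The limit has variance 1 and third cumulant $8\sum\lambda_j^{*3}$, so it is normal if and only if $\lambda_1^*=0$. By (7), $\lambda_1\to0$ if and only if $\kappa\to0$. Together with the convergence of types theorem, this proves part 1.

**Edgeworth expansion.** Since $\kappa$ is bounded, it suffices to prove (8) for small $\kappa$. We have $h\le C\kappa^2$ and $\lambda_1\le\kappa^{1/3}$. Hence $nh^{3/2}\ge c_0$ and (13) give
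$$\delta\le C\kappa^{7/6},\qquad n^{-1/2}+h^{3/2}\le C\kappa^{3/2}.$$

The function $G=\mathcal N+\frac\kappa6(1-x^2)\mathcal N'$ has a uniformly bounded derivative. Its Fourier–Stieltjes transform is $\zeta(t)=e^{-t^2/2}(1+\kappa(it)^3/6)$. Esseen's smoothing inequality (Petrov, 1995, Chapter 5) gives, for every $t_1>0$,
$$\sup_x|P(Z_n\le x)-G(x)|\le C\int_{|t|\le t_1}\frac{|Ee^{itZ_n}-\zeta(t)|}{|t|}dt+\frac C{t_1}.$$
Take $t_1=\kappa^{-9/8}$ and split the integral at $t_0=\kappa^{-1/72}$.

For $|t|\le t_0$, formula (14) and $\sum\lambda_j^4\le\kappa^{4/3}$ give
$$|Ee^{itQ}-\zeta(t)|\le C\kappa^{4/3}(t^4+t^8)e^{-t^2/2}.$$
With (12), this range contributes at most $C(\kappa^{7/6}t_0^3+\kappa^{3/2}t_0+\kappa^{4/3})\le C\kappa^{9/8}$.

For $t_0\le|t|\le t_1$, apply part 3 of Lemma 2 with $v=v_0$ and $p=152$. For small $\kappa$ we have $t_0\ell_1\le1$ and $\sum\ell_j^2\ge1/4$. Thus
$$|Ee^{itZ_n}|^2\le\prod_j(1+t_0^2\ell_j^2/7)^{-1/2}+Ct_1^{152}\delta^{150}\le e^{-ct_0^2}+C\kappa^{-171+175}\le C\kappa^4 .$$
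Also $|\zeta(t)|\le C\kappa^2$ in this range, which therefore contributes at most $C\kappa^2\log(1/\kappa)$. This proves (8).

Since $\sup_x|(1-x^2)\mathcal N'(x)|=(2\pi)^{-1/2}$, we obtain $D_n=\kappa/(6\sqrt{2\pi})+O(\kappa^{9/8})$. It remains to exclude $D_n/\kappa\to0$ along a subsequence. In that case $D_n\to0$, so $\kappa\to0$ along the subsequence by (15), and the last formula gives a contradiction. □

*Proof of Theorem 2.* **The criterion.** Lemmas 1 and 3 give $a_p\asymp\sum m_k^p$ for $p=2,3$, so $\kappa\asymp\rho$. If $x$ denotes the ratio in (9), then $x^{3/2}\le\rho\le x^{1/2}$. Part 1 now follows from Theorem 1.

**Pairing of the eigenvalues.** Let $P_+$ and $P_-$ be the projections of $L_2$ onto functions supported in the positive and negative half-lines. We claim that
$$\|P_+T[g]P_-\|=o(\sigma).\tag{16}$$

Let $F(x)=(1-\cos x)/(\pi x^2)$ be the Fejér density, so that $\Phi^F(u)=(1-|u|)_+$. Put $F_R=RF(R\,\cdot)$ and $g_R=g\star F_R$. Since $\max m_k\le C\sigma$ by Lemma 1, Lemma 3 gives
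$$\|T[g]-T[g_R]\|\le C\|f-f\star F_R\|_1\,\sigma .$$
The transform $\Phi^{g_R}$ vanishes outside $[-R,R]$. So the kernel of $P_+T[g_R]P_-$ is supported in $[0,R]\times[-R,0]$, and the norm of this operator is bounded independently of $h$. Divide by $\sigma\to\infty$, let $h\to0$, and then let $R\to\infty$. This proves (16).

The function $w$ is even and $\Phi^g(-u)=\overline{\Phi^g(u)}$. Hence the antiunitary map $\phi\mapsto\overline{\phi(-\,\cdot)}$ transforms $P_+T[g]P_+$ into $P_-T[g]P_-$, and the eigenvalues of the sum of these two operators come in equal pairs. By (16) and Weyl's inequalities, $\lambda_{2j-1}-\lambda_{2j}\to0$ for each $j$.

In (15) we therefore have $\lambda^*_{2j-1}=\lambda^*_{2j}$. As $(\xi_{2j-1}^2+\xi_{2j}^2)/2$ is standard exponential, the limit is $\mathcal L_\theta$ with $\theta_j=2\lambda_{2j}^*$. □

*Proof of Theorem 3.* **Construction of the noise.** We cut narrow dips into the Cauchy characteristic function.

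List all finite nonincreasing vectors of positive rationals, each infinitely often, and normalize them to Euclidean length 1. Call the results $\theta^{(k)}\in\mathbb R^{J_k}$, $k\ge4$, and extend them by zeros. Every $\theta\in\Theta$ is the coordinatewise limit of a subsequence: truncate $\theta$ and spread the missing squared length over many small coordinates.

Choose positive numbers
$$u_{4,1}<\dots<u_{4,J_4}<u_{5,1}<\dots$$
such that each $u_{k,j}$ exceeds its predecessor by at least $k+J_k$, and $u_{4,1}\ge4+J_4$ is large. For $d_{k,j}\in[0,1)$, to be chosen below, set
$$\eta(x)=\frac1{\pi(1+x^2)}-\frac12F(x/4)\sum_{k,j}d_{k,j}e^{-u_{k,j}}\cos(u_{k,j}x).$$
Since $F(x/4)\le C/(1+x^2)$, a large enough $u_{4,1}$ ensures that $\eta$ lies between one half and twice the Cauchy density, for all choices of the $d_{k,j}$. Its Fourier transform is
$$\Phi^\eta(u)=e^{-|u|}-\sum_{k,j}d_{k,j}e^{-u_{k,j}}\big(1-4\big||u|-u_{k,j}\big|\big)_+ .$$
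In particular $\int\eta=1$. For $|v|\le1/4$,
$$e^{u_{k,j}}\Phi^\eta(u_{k,j}+v)=e^{-v}-d_{k,j}(1-4|v|)\ge3|v|+(1-d_{k,j})(1-4|v|).\tag{17}$$
Hence $0<\Phi^\eta(u)\le e^{-|u|}$ for all $u$.

We choose the $d_{k,j}$ by induction on $k$. At stage $k$, take $h=h^{(k)}=1/(u_{k,J_k}+1)$; later stages do not affect the corresponding $w$. Call the $2J_k$ intervals $|u\pm u_{k,j}|\le1/k$ cells. By (17), the integral of $w$ outside the cells is bounded by a number $M_k$ that does not depend on the choices made at stage $k$.

The integral of $w$ over a cell is continuous in $d_{k,j}$. It tends to infinity as $d_{k,j}\uparrow1$, because $e^{-v}-1+4|v|\le6|v|$. For a sufficiently large $A_k\ge kJ_kM_k$, we can therefore choose the $d_{k,j}$ so that $w$ has integral $A_k\theta_j^{(k)}$ over each of the two cells of index $j$.

**The spectrum at stage $k$.** Let $R_k$ have kernel $w^{1/2}(u)w^{1/2}(v)/A_k$ when $u,v$ lie in the same cell, and 0 otherwise. Its nonzero eigenvalues are the $\theta_j^{(k)}$, each taken twice.

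The total integral of $w/A_k$ is at most $3J_k$, and $|\Phi^g(u)|\le e^{-|u|}$. Separate the pairs $(u,v)$ in the same cell, those in different cells, and the remaining ones. This gives
$$\Big\|\frac{2\pi}{A_k}T[g]-R_k\Big\|_{HS}^2\le2\sup_{|v|\le2/k}|\Phi^g(v)-1|^2+9J_k^2e^{-2(k+J_k-1)}+\frac6k\to0$$
for every $f$. Since $\|R_k\|_{HS}^2=2$, it follows that $2\pi\sigma/A_k\to2$. By Weyl's inequalities, both $2\lambda_{2j-1}-\theta_j^{(k)}$ and $2\lambda_{2j}-\theta_j^{(k)}$ tend to 0.

Given $\theta$, choose $k_i\to\infty$ with $\theta^{(k_i)}\to\theta$ coordinatewise. Put $h_n=h^{(k_{i(n)})}$, where $i(n)\to\infty$ so slowly that $a_1/n\to0$. This choice does not involve $f$. Then $MISE\to0$ by (5), and $nh_n^2\to\infty$ by Lemma 1. Now (15) gives $Z_n\to\mathcal L_\theta$. □

*Proof of Corollary 4.* The nonzero $\hat\lambda_j$ are the nonzero eigenvalues of $\hat T=n^{-1}\sum\Psi_i\otimes\Psi_i$. This operator has trace $a_1$, and
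$$E\|\hat T-T\|_{HS}^2\le a_1^2/n\le C\sigma^2/(nh).$$
From any subsequence, extract one along which all $\lambda_j$ converge and $\|\hat T-T\|_{HS}/\sigma\to0$ almost surely. By Weyl's inequalities and the argument for (15), the conditional law of $(\sum\hat\lambda_j\xi_j^2-a_1)/\sigma$ converges almost surely to the limit in (15).

The variable $(nI_n-a_1)/\sigma=Z_n+o(1)$ has the same limit. Its distribution function $F^*$ is continuous. Hence $F^*((\hat q_\alpha-a_1)/\sigma)\to\alpha$ almost surely, and the claim follows. □

## 3 Particular frameworks

We now evaluate the general results for the two classical families of noise, and then allow other kernels. Put $\Gamma=\|g\|_3^3/\|g\|_2^3$. The distance $D_n$ always refers to the normalization by $\sigma$ itself, and not by an asymptotic equivalent.

### 3.1 Polynomial noise

**Theorem 5** *Assume (A1), (2) and $h\to0$. Then*
$$\sqrt{\frac{\pi(4s+1)n^2h^{4s+1}}{2\|g\|_2^2}}\,(ISE-MISE)\to N(0,1)$$
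*in law if and only if $n^2h\to\infty$. If $nh^{3/2}\ge c_0>0$, then*
$$D_n\sim\frac{(4s+1)^{3/2}}{3(6s+1)}\,\Gamma\sqrt h .$$

Since $2s+1>2$, both conclusions cover all bandwidths in Theorem 1 of Butucea (2004), and they require no Sobolev condition.

*Proof.* **Sufficiency and rate.** Lemma 4 gives
$$a_p\sim\frac{\|g\|_p^p}{\pi(2ps+1)h^{2ps+1}}\quad(p=2,3),\qquad \kappa\sim2\sqrt{2\pi}\,\frac{(4s+1)^{3/2}}{6s+1}\,\Gamma\sqrt h .$$
The normalized variable in the statement is thus $(1+o(1))Z_n$, and Theorem 1 applies.

**Necessity.** Suppose that $n^2h\to L<\infty$ along a subsequence. By (11), it suffices to show that $V$ does not converge to $N(0,1)$ along it. Put
$$H(y,z)=\sigma^{-1}\langle K_h^n(\cdot-y),K_h^n(\cdot-z)\rangle=c_hh^{-1/2}\,\Omega_h\Big(\frac{y-z}h\Big),$$
where $c_h=h^{-2s-1/2}/\sigma\to c_*>0$ and
$$\Omega_h(x)=\frac1{2\pi}\int_{-1}^1e^{ivx}h^{2s}w(v/h)dv.$$
As $h^{2s}w(v/h)\to|v|^{2s}$ boundedly on $[-1,1]$, the functions $\Omega_h$ converge uniformly and in $L_2$ to $\Omega(x)=(2\pi)^{-1}\int_{-1}^1e^{ivx}|v|^{2s}dv$.

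The density $\bar g$ of $Y_1-Y_2$ is bounded and continuous, with $\bar g(0)>0$. Also $\langle\psi_i,\psi_j\rangle=\Pi H(Y_i,Y_j)$, where
$$\Pi H(y,z)=H(y,z)-EH(y,Y_1)-EH(Y_1,z)+EH(Y_1,Y_2).$$

Suppose first that $L=0$. Write $H=H'+H''$ with $H'=H\cdot I[|y-z|\le Rh]$. The contribution of $\Pi H'$ to $V$ has $L_1$ norm at most
$$4nE|H'(Y_1,Y_2)|\le CRn\sqrt h\to0.$$
That of $\Pi H''$ is centred, with variance at most $2EH''(Y_1,Y_2)^2\le C\int_{|x|>R}\Omega_h^2$. Letting $n\to\infty$ and then $R\to\infty$ shows that $V\to0$ in probability.

Suppose now that $L>0$, so that $\delta$ is bounded. With $\Sigma_k=\sum_{i<k}\psi_i$, the variable $V$ is the sum of the martingale differences $d_k=2\langle\psi_k,\Sigma_k\rangle/n$. Part 1 of Lemma 2 gives $\sum Ed_k^4\le C\delta^2$. The conditional variance of $d_k$ is $4\langle S\Sigma_k,\Sigma_k\rangle/n^2$, and
$$E\langle S\Sigma_k,\Sigma_k\rangle^2\le3n^2(\operatorname{tr}S^2)^2+nE\langle S\psi_1,\psi_1\rangle^2\le n^2(1+\delta^2).$$
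By Rosenthal's inequality, recalled in (19) below, $EV^4$ is bounded. A standard normal limit would therefore force $EV^3\to0$. But degeneracy gives
$$EV^3=\frac{4(n-1)}{n^2}E\langle\psi_1,\psi_2\rangle^3+\frac{8(n-1)(n-2)}{n^2}\operatorname{tr}S^3,$$
and the last term is nonnegative. We have $|\Pi H-H|\le C\sqrt{a_1}/\sigma\to0$ and $EH(Y_1,Y_2)^2=1/2$. Consequently
$$\sqrt h\,E\langle\psi_1,\psi_2\rangle^3=c_h^3\int\Omega_h^3(x)\bar g(hx)dx+o(1)\to c_*^3\,\bar g(0)\int\Omega^3 .$$
The last integral is a positive multiple of the threefold convolution of $|v|^{2s}I[|v|\le1]$ at 0, so it is positive. Since $n\sqrt h\to\sqrt L$, we get $\liminf EV^3>0$, a contradiction. □

### 3.2 Exponential noise

For $s=1$, let $\nu$ be the law with density $2\gamma e^{-2\gamma v}$ on $(0,\infty)$. For $s>1$, let $\nu$ be the point mass at 0. Let $\alpha_1\ge\alpha_2\ge\dots$ be the eigenvalues of the operator on $L_2(\nu)$ with kernel $\Phi^g(v-v')$. This is the second moment operator of the unit vector $v\mapsto e^{ivY_1}$, so $\alpha_j\ge0$ and $\sum\alpha_j=1$.

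**Theorem 6** *Assume (A1), (3), $h\to0$ and $n^2h\to\infty$.*

*1) If $s<1$, then $Z_n\to N(0,1)$ in law, with*
$$\sigma^2\sim\frac{\|g\|_2^2\,h^{s-1}}{2\pi\gamma s\,|\Phi^\eta(1/h)|^4}.$$
*If also $nh^{3/2}\ge c_0>0$, then $D_n\sim\frac49\sqrt{\gamma s}\,\Gamma h^{(1-s)/2}$.*

*2) If $s=1$, then $I_n/EI_n\to\sum_j\alpha_j\mathcal E_j$ in law.*

*3) If $s>1$, then $I_n/EI_n\to\mathcal E_1$ in law.*

Part 3 recovers the limit of Holzmann and Boysen (2006). The limit in part 2 is not normal, and it depends on $f$. Thus the normal limit stated in Theorem 4 of Butucea (2004) is correct exactly when $s<1$.

*Proof.* Let $w_0=|\Phi^\eta|^{-2}$. By (3) and l'Hôpital's rule, for $p\ge1$,
$$\int_0^xw_0^p\sim\frac{x^{1-s}}{2p\gamma s}\,w_0(x)^p\qquad(x\to\infty).\tag{18}$$
If $s<1$, Lemma 4 applies. It gives $a_p\sim\|g\|_p^ph^{s-1}w_0(1/h)^p/(2\pi p\gamma s)$ for $p=2,3$. Hence $\kappa\sim\frac83\sqrt{2\pi\gamma s}\,\Gamma h^{(1-s)/2}$, and part 1 follows from Theorem 1.

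Let $s\ge1$, and let $\nu_h$ be the law on $[0,1/h]$ with density proportional to $w_0(1/h-v)$. Applying (18) with $p=1$ to its tail probabilities shows that $\nu_h\to\nu$ weakly.

Substitute $u_i=\pm(1/h-v_i)$ in (4). Then $a_p/a_1^p$ is the average, over the $2^p$ choices of signs, of integrals with respect to $\nu_h^{\otimes p}$. Choices with unequal signs contribute $o(1)$, because $(\nu_h)$ is tight and $\Phi^g$ vanishes at infinity. The two remaining choices give
$$\frac{a_p}{a_1^p}\to2^{1-p}\int\prod_{i=1}^p\Phi^g(v_i-v_{i+1})\,d\nu^{\otimes p}=2^{1-p}\sum_j\alpha_j^p .$$

For $p\ge2$, the $p$-th cumulant of $\sigma Q/a_1$ is $2^{p-1}(p-1)!\,a_p/a_1^p$. It converges to $(p-1)!\sum\alpha_j^p$, the $p$-th cumulant of $\sum\alpha_j(\mathcal E_j-1)$. This law has exponential moments, so it is the limit of $\sigma Q/a_1$. The ratio $\sigma/a_1$ has a positive limit, so by (12) the same law is the limit of $\sigma Z_n/a_1$. Finally $nEI_n\sim a_1$ by (5). For $s>1$, the space $L_2(\nu)$ has dimension one and $\alpha_1=1$. □

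### 3.3 Other kernels

Let $K$ be a real kernel such that $\Phi^K$ is bounded, vanishes outside $[-1,1]$, and is continuous at 0 with $\Phi^K(0)=1$. Define $w$, $m_k$, $a_p$, $\sigma$ and $\kappa$ by the same formulas. The bias $b=\mu-f$ need no longer be orthogonal to $U_i$, so the ISE has an additional linear term. Put
$$\sigma_n^2=2a_2+4nE\langle U_1,b\rangle^2 .$$

**Theorem 7** *Assume (A1) and $h\to0$, and let $K$ be as above.*

*1) Theorems 1 and 2 hold, under their respective assumptions, with $I_n$ and $EI_n$ in place of $ISE$ and $MISE$.*

*2) If $n^2h\to\infty$, then $n(ISE-MISE)/\sigma_n\to N(0,1)$ in law if and only if $a_3/\sigma_n^3\to0$. In particular, (A2) and (9) together are sufficient.*

*Proof.* Apart from the orthogonality of the bias, the proofs of Lemma 1 and Theorems 1 and 2 use only the following facts about the kernel: $\|\mu\|_2\le C$, $\int|\Phi^K|>0$, and $w$ is even, supported in $[-1/h,1/h]$ and at most $C|\Phi^\eta|^{-2}$. These facts remain true, which proves part 1.

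For part 2, take $\psi_i=U_i/\sqrt{\sigma_n}$, $v=2b/\sqrt{\sigma_n}$ and $B=4a_1/\sigma_n$ in Lemma 2. As in (11),
$$n(ISE-MISE)/\sigma_n=V+\sum_i\langle\psi_i,v\rangle+o_P(1).$$
By Lemma 1, $\delta\to0$ and $B^{1/2}\|v\|_2\le C\sqrt{a_1/a_2}\le C\sqrt h$. Our variable therefore has the same limits as $\sum_j\{\ell_j(\xi_j^2-1)+\beta_j\xi_j\}$. As in (10), $\sum_j(2\ell_j^2+\beta_j^2)$ is at most 1 and tends to 1.

The $j$-th summand has characteristic function
$$e^{-it\ell_j}(1-2it\ell_j)^{-1/2}\exp\Big(-\frac{\beta_j^2t^2}{2(1-2it\ell_j)}\Big).$$
Its logarithm is $-(\ell_j^2+\beta_j^2/2)(t^2+O(|t|^3\ell_1))$, so $\ell_1\to0$ implies a standard normal limit.

Conversely, the modulus of the product at $t=1$ is at least $e^{-1/2}e^{\ell_1^2}(1+4\ell_1^2)^{-1/4}$. This can tend to $e^{-1/2}$ only if $\ell_1\to0$.

Finally, $\ell_1=\|T\|/\sigma_n+o(1)$ and $\|T\|^3\le a_3\le\|T\|\sigma_n^2$. Thus $\ell_1\to0$ is equivalent to $a_3/\sigma_n^3\to0$. The last assertion follows from $a_3/\sigma_n^3\le\kappa/8$ and part 1. □

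## 4 Auxiliary results

We use Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12): for martingale differences $d_k$ and $p\ge2$,
$$E\Big|\sum_kd_k\Big|^p\le C_pE\Big(\sum_kE[d_k^2\mid\mathcal F_{k-1}]\Big)^{p/2}+C_p\sum_kE|d_k|^p.\tag{19}$$

**Lemma 2** *Let $n\ge2$, and let $\psi,\psi_1,\dots,\psi_n$ be i.i.d. centred vectors in a real separable Hilbert space, with $\|\psi\|^2\le B$. Suppose that their covariance operator $S$ has eigenvalues $\ell_1\ge\ell_2\ge\dots$ with $2\sum\ell_j^2\le1$, and orthonormal eigenvectors $\phi_j$. Let $G$ be an independent centred Gaussian vector with covariance $S$. Put*
$$\delta=\Big(\frac{\ell_1B}n\Big)^{1/2}+\frac Bn,\qquad V_v=\frac1n\sum_{i\ne j}\langle\psi_i,\psi_j\rangle+\sum_i\langle\psi_i,v\rangle .$$
*Then the following hold, with $C$ absolute and $C_p$ depending only on $p\ge3$.*

*1) Let $\Sigma$ be independent of $\psi$ and be a sum of at most $n$ independent vectors, each distributed as $\psi$, $-\psi$ or $G$. Then $nE|\langle\psi,\Sigma\rangle/n|^p\le C_p\delta^{p-2}$.*

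*2) If $n\langle Sv,v\rangle\le1$ and $\beta_j=(n\ell_j)^{1/2}\langle v,\phi_j\rangle$, then*
$$\Big|Ee^{itV_v}-Ee^{it\sum_j\{\ell_j(\xi_j^2-1)+\beta_j\xi_j\}}\Big|\le C|t|^3(\delta+B^{1/2}\|v\|)+|t|n^{-1/2}.$$

*3) For every $v$,*
$$|Ee^{itV_v}|^2\le\prod_j(1+t^2\ell_j^2/7)^{-1/2}+C_p|t|^p\delta^{p-2}.$$

*Proof.* 1) The variable $q=\langle S\psi,\psi\rangle$ satisfies $q\le\ell_1B$ and $Eq=\sum\ell_j^2\le1/2$. Given $\psi$, the summands of $\langle\psi,\Sigma\rangle$ are independent and centred with variance $q$. Each is either Gaussian or bounded by $B$. By (19),
$$E[|\langle\psi,\Sigma\rangle|^p\mid\psi]\le C_p\{(nq)^{p/2}+nB^{p-2}q\}\le C_pnq\{(n\ell_1B)^{p/2-1}+B^{p-2}\}.$$
Taking expectations proves the claim.

2) Replace the $\psi_k$, one at a time, by independent copies $G_k$ of $G$. At step $k$ the statistic is affine in the $k$-th vector. The coefficient is $x_k=2\Sigma_k/n+v$, where $\Sigma_k$ is the sum of the other vectors.

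Given the other vectors, $\langle\psi_k,x_k\rangle$ and $\langle G_k,x_k\rangle$ have the same mean and variance. By Jensen's inequality, the third absolute moment of the second is at most twice that of the first. Taylor's formula bounds the total change of the characteristic function by
$$C|t|^3\sum_kE|\langle\psi_k,x_k\rangle|^3\le C|t|^3\big(\delta+nE|\langle\psi,v\rangle|^3\big)\le C|t|^3(\delta+B^{1/2}\|v\|),$$
where we used part 1.

Write $n^{-1/2}\sum G_k=\sum_j\ell_j^{1/2}\xi_j\phi_j$. After the replacements, the statistic equals
$$\sum_j\{\ell_j(\xi_j^2-1)+\beta_j\xi_j\}-\frac1n\sum_k(\|G_k\|^2-\operatorname{tr}S).$$
The last term is centred, with variance $2\sum\ell_j^2/n\le1/n$.

3) Let $\chi(x)=Ee^{i\langle\psi,x\rangle}$. We first show that, for every $x$ and $m\ge1$,
$$|\chi(x)|^m\le e^{-m\langle Sx,x\rangle/6}+mE|\langle\psi,x\rangle|^p.\tag{20}$$
Put $q=\langle Sx,x\rangle$ and $q_p=E|\langle\psi,x\rangle|^p$. If $q_p>q$, the right side of (20) is at least 1. If $q_p\le q$, then $q\le1$ by Jensen's inequality, and $E|\langle\psi,x\rangle|^3\le q+q_p\le2q$. Hence $|\chi(x)|\le1-q/2+q/3\le e^{-q/6}$. This proves (20).

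Split the sample into two blocks of sizes $n_1=\lfloor n/2\rfloor\ge n/3$ and $n_2=n-n_1\ge n/2$, with sums $\Sigma_1$ and $\Sigma_2$. Then $V_v$ equals $2\langle\Sigma_1,\Sigma_2\rangle/n$ plus a function of each block.

Condition on the second block and apply the Cauchy–Schwarz inequality. This introduces an independent copy of the first block, with sum $\Sigma_1'$, and removes the function of the second block. Put $\tilde\Sigma=\Sigma_1-\Sigma_1'$. Integrating over the second block, and then using (20) and part 1, we get
$$|Ee^{itV_v}|^2\le E|\chi(2t\tilde\Sigma/n)|^{n_2}\le E\exp\Big(-\frac{t^2}{3n}\langle S\tilde\Sigma,\tilde\Sigma\rangle\Big)+C_p|t|^p\delta^{p-2}.$$

With $\tau^2=2t^2/(3n)$, the last expectation equals $Ee^{i\tau\langle G,\tilde\Sigma\rangle}=E|\chi(\tau G)|^{2n_1}$. The vector $\tau G$ has the law of $\sqrt{2/3}\,|t|\,n^{-1}\sum_{k\le n}G_k$. A second use of (20) and part 1 bounds this expectation by
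$$E\exp\Big(-\frac{2t^2}{27}\langle SG,G\rangle\Big)+C_p|t|^p\delta^{p-2}=\prod_j\Big(1+\frac{4t^2\ell_j^2}{27}\Big)^{-1/2}+C_p|t|^p\delta^{p-2}.$$
Since $4/27>1/7$, the proof is complete. □

**Lemma 3** *For real $q$ with $\|q\|_*<\infty$, we have $\|T[q]\|\le C\|q\|_*\max_km_k$. Under (A1) and (A2), we also have $\|q\star\eta\|_*\le2\|q\|_1\|\eta\|_*$ for $q\in L_1$, and $a_p\le C\sum_km_k^p$ for $p=2,3$.*

*Proof.* The Fejér density satisfies $F\ge F(1)>0$ on $[0,1]$. Therefore
$$q^*(x)=\frac1{F(1)}\sum_k\Big(\operatorname*{ess\,sup}_{[k,k+1]}|q|\Big)F(x-k)$$
satisfies $q^*\ge|q|$ almost everywhere, and $|\Phi^{q^*}(u)|\le C\|q\|_*I[|u|\le1]$.

For $\phi\in L_2$, put $x_k=\int_k^{k+1}w^{1/2}|\phi|$, so that $x_k^2\le m_k\int_k^{k+1}|\phi|^2$. By (6),
$$|\langle T[q]\phi,\phi\rangle|\le\langle T[q^*]\phi,\phi\rangle\le C\|q\|_*\sum_{|k-l|\le1}x_kx_l\le C\|q\|_*\max_km_k\,\|\phi\|_2^2 .$$
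As $T[q]$ is self-adjoint, this proves the first claim.

The second claim holds because every translate of $\eta$ has $\|\cdot\|_*$-norm at most $2\|\eta\|_*$. In particular $\|g\|_*\le2\|\eta\|_*$.

By (6), $0\le T[g]\le T[g^*]$. The trace of $T[g^*]^p$ is given by (4) with $g^*$ in place of $g$. For $p=2,3$, the integrand vanishes unless every $u_i$ lies within distance 1 of $u_1$. By Weyl's inequalities,
$$a_p\le\operatorname{tr}T[g^*]^p\le C\sum_k(m_{k-1}+m_k+m_{k+1})^p\le C\sum_km_k^p .\qquad\square$$

**Lemma 4** *Assume (A1) and $\Phi^K(u)=I[|u|\le1]$. Suppose that $w_0=|\Phi^\eta|^{-2}$ satisfies $w_0(u+v)/w_0(u)\to1$ as $u\to\infty$, locally uniformly in $v$. Then, as $h\to0$,*
$$a_p\sim\frac{\|g\|_p^p}{2\pi}\int w^p,\qquad p=2,3.$$

*Proof.* We first check that $\|w(\cdot+v)-w\|_p=o(\|w\|_p)$ for fixed $v$. On the set where both $u$ and $u+v$ lie in $[-1/h,1/h]$, this follows from the hypothesis and $\|w\|_p\to\infty$. The remaining points contribute $O(w_0(1/h)^p)$ to the $p$-th power of the norm. This is negligible, because the hypothesis gives $\liminf\|w\|_p^p/w_0(1/h)^p\ge R$ for every $R$.

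A change of variables in (4) gives
$$a_3=\frac1{(2\pi)^3}\iint\Big[\int w(u)w(u-v_1)w(u-v_1-v_2)du\Big]\Phi^g(v_1)\Phi^g(v_2)\Phi^g(-v_1-v_2)\,dv_1dv_2 .$$
By Hölder's inequality and the first step, the bracket divided by $\|w\|_3^3$ is at most 1 and tends to 1. Since $\Phi^g\in L_1$, dominated convergence applies. By Fourier inversion, the integral of the product of the three transforms is $(2\pi)^2\|g\|_3^3$. The case $p=2$ is the same, using $\int|\Phi^g|^2=2\pi\|g\|_2^2$. □
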